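# Facet-Defining Projections of Sequential-Merge Inequalities for Infinite Group Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sequential-merge inequality of Dey and Richard for an $(m+1)$-dimensional group problem can be projected, that is, restricted to an $m$-dimensional subtorus. One narrow family of projections was known to be facet-defining, and some simple projections were known not to be. In this paper, we ask which projections are facets. We assume that the inner and outer functions are continuous, piecewise linear and minimal, and that the outer function is nondecreasing in the lifting-space. When the outer function is the Gomory mixed integer cut and the degree of the projection exceeds an explicit bound, we determine all perturbations of the projection. As a consequence, every continuous piecewise linear facet yields facets of the same dimension with one more gradient. We then prove a zero-one law for $m=1$, assuming that one of the two functions satisfies a covering condition that holds for all two-slope functions. For multipliers outside finitely many strips, the projection is a facet if and only if the outer function is a facet and the perturbations of the inner function form a finite-dimensional space. An example shows that the covering condition cannot be removed.

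## 1 Introduction

The infinite group problems of Gomory and Johnson [1972] provide cutting planes that can be applied to the rows of any simplex tableau. Their strongest inequalities, the facets, are difficult to construct, and operations that produce new facets from old ones are therefore valuable. One such operation is the sequential-merge of Dey and Richard [2010]. It combines a one-dimensional *outer* function $g$ and an $m$-dimensional *inner* function $h$ into an $(m+1)$-dimensional function $g\Diamond h$, which is a facet under mild conditions.

Dey and Richard also proposed to return to a lower dimension by using two multiples of the same row. For $m=1$, this gives the *projection*
$$\pi(\tau)=g\Diamond h(n_1\tau,n_2\tau).$$
They gave conditions under which $\pi$ is a facet when $h$ is the Gomory mixed integer cut (GMIC) and $n_2=1$. They also found projections that are not facets, even with $g$ and $h$ both GMICs, and observed that facetness appears much harder to preserve going down in dimension than going up. To the best of our knowledge, their family remains the only general positive result on these projections; see Section 5.2 of Basu et al. [2016].

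Other results on restricting facets to subgroups concern finite subgroups that contain the breakpoints; see Gomory and Johnson [1972], Dey et al. [2010] and Basu et al. [2015]. Köppe and Zhou [2018] study the converse problem of extending facets from finite subgroups. These results do not apply to projections, whose subgroups generally miss the vertices of $g\Diamond h$.

In this paper, we ask which projections of a given sequential-merge inequality are facets. We work with continuous piecewise linear minimal functions, and require the outer function to be nondecreasing in the lifting-space. For large classes of functions, we show that failure is the exception. For instance, let $g$ be the GMIC with right-hand side $s$ and let $h$ be *any* such one-dimensional facet, with right-hand side $\rho$. Then a projection with coprime multipliers is a facet as soon as
$$n_2s>2,\qquad n_2(1-s)\ge 2,\qquad n_2\rho>1,$$
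whatever the value of $n_1$. The last two constants are best possible. We also find that the inner function need not be a facet. What matters is whether its perturbations form a finite-dimensional space.

In Section 2 we collect the results on group problems that we need. In Section 3 we define projections for every $m$ and describe their equalities. In Section 4 we take the GMIC as outer function and give an exact facet criterion for projections of sufficiently large degree (Theorem 12). In Section 5 we consider general outer functions and prove the zero-one law under a covering condition (Theorem 20). Section 6 lists the cases that remain open.

## 2 Group Problems and Sequential-Merge

In this section, we recall the basic notions and characterize piecewise linear facets through a vector space of functions. We write $I^m=\mathbb R^m/\mathbb Z^m$, identify functions on $I^m$ with periodic functions on $\mathbb R^m$, and use $\equiv$ for congruence modulo 1 unless another modulus is given.

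**Definition 1** *For $r\in I^m\setminus\{0\}$, the group problem $PI(r,m)$ is the set of finitely supported $z:I^m\to\mathbb Z_+$ with $\sum_y yz(y)=r$. A function $f:I^m\to\mathbb R_+$ is valid if $\sum_y f(y)z(y)\ge1$ for all $z\in PI(r,m)$. A valid function $f$ is*

1. *minimal if no other valid function $f'$ satisfies $f'\le f$,*
2. *extreme if it is not the average of two distinct valid functions,*
3. *a facet if no other valid inequality is tight at all the solutions $z$ at which $f$ is tight.* □

This is the notion of facet used in Basu et al. [2016]. It implies the one used by Dey and Richard. For a function $f$, we let
$$\Delta f(y_1,y_2)=f(y_1)+f(y_2)-f(y_1+y_2),$$
and we call $E(f)=\{(y_1,y_2)\mid \Delta f(y_1,y_2)=0\}$ the set of *equalities* of $f$.

**Theorem 2 (Gomory and Johnson, 1972)** *A function $f:I^m\to\mathbb R_+$ is minimal for $PI(r,m)$ iff $f(0)=0$, $\Delta f\ge0$, and $f(y)+f(r-y)=1$ for all $y$.* □

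**Theorem 3 (Facet Theorem; Gomory and Johnson, 2003, Basu et al., 2013)** *If $f$ is minimal and is the only minimal function $f'$ with $E(f)\subseteq E(f')$, then $f$ is a facet. Every facet is extreme.* □

**Lemma 4 (Interval Lemma; Gomory and Johnson, 2003)** *Let $U,V$ be nondegenerate closed intervals and let $k:\mathbb R\to\mathbb R$ be bounded. If $U\times V\subseteq E(k)$, then $k$ is affine on $U$, $V$ and $U+V$, with a common slope.* □

From now on, *piecewise linear* includes continuity.

**Definition 5** *For a piecewise linear minimal function $f$, we denote by $L(f)$ the vector space of Lipschitz functions $k:I^m\to\mathbb R$ with $E(f)\subseteq E(k)$. A function $k$ is a perturbation of $f$ if $f\pm\epsilon k$ are both minimal for some $\epsilon>0$.* □

Every $k\in L(f)$ satisfies $k(0)=0$ and $k(y)+k(r-y)=k(r)$. For $m=1$, the next result is due to Köppe and Zhou [2019]. Their argument extends to every $m$, and we include it for completeness.

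**Proposition 6** *Let $f$ be piecewise linear and minimal for $PI(r,m)$. The perturbations of $f$ are the functions $k\in L(f)$ with $k(r)=0$. Moreover, $f$ is a facet iff $f$ is extreme iff $L(f)=\mathbb Rf$.*

**Proof:** Let $f'$ be minimal with $E(f)\subseteq E(f')$. Near the origin, $f$ is linear on each coordinate half-axis, and by Lemma 4 so is $f'$. Subadditivity gives $f'(v)\le C\|v\|$ for small $v$. Since $|f'(y+v)-f'(y)|\le\max\{f'(v),f'(-v)\}$, we obtain $f'\in L(f)$. If $k$ is a perturbation, this applies to $f'=f+\epsilon k$, so $k\in L(f)$ and $k(r)=0$.

Conversely, let $k\in L(f)$ with $k(r)=0$. Triangulate $I^m\times I^m$ so that $\Delta f$ is affine on each simplex. Consider a point whose barycentric weight on the vertices outside $E(f)$ is $\mu$. At this point $\Delta f\ge C_1\mu$, where $C_1>0$. Also $|\Delta k|\le C_2\mu$, because $\Delta k$ is Lipschitz and vanishes on $E(f)$. Hence $f\pm\epsilon k$ are subadditive for small $\epsilon$. Bounded subadditive functions are nonnegative, so $f\pm\epsilon k$ are minimal by Theorem 2.

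If $L(f)\ne\mathbb Rf$, then $f$ has a nonzero perturbation and is not extreme. If $L(f)=\mathbb Rf$, then $f$ is a facet by the first paragraph and Theorem 3. □

Next we recall the sequential-merge. Let $g$ be minimal for $PI(s,1)$ with $0<s<1$. Let $h$ be minimal for $PI(\rho,m)$ with $\rho\in[0,1)^m$, and set $t=\sum_i\rho_i$. The *lifting-space representations* of $g$ and $h$ are the superadditive functions
$$[g](u)=u-sg(u),\qquad [h](y)=\sum_iy_i-th(y).$$

**Definition 7 (Dey and Richard, 2010)** *The sequential-merge of $g$ and $h$ is*
$$g\Diamond h(x,y)=\frac{th(y)+sg\big(x+[h](y)\big)}{s+t},\qquad (x,y)\in I^1\times I^m.$$
*Its support is the set of points with $x+[h](y)\equiv0$.* □

In the remainder of the paper, **$g$ and $h$ are piecewise linear and minimal, and $[g]$ is nondecreasing.** Dey and Richard proved that $g\Diamond h$ is then minimal for $PI(r,m+1)$, where $r=(s,\rho)$. Since $[g](0)=[g](s)=0$, we have $g(u)=u/s$ on $[0,s]$.

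## 3 Projected Sequential-Merge Inequalities and Their Equalities

In this section, we define projections and derive two properties on which the later proofs rest.

**Definition 8** *A pair $(c,b)\in\mathbb Z^m\times\mathbb Z$ is admissible if $b\ge1$, $\gcd(c_1,\dots,c_m,b)=1$ and $bs\equiv c\cdot\rho$. The corresponding projection $\pi$ is the restriction of $g\Diamond h$ to*
$$H=\{(x,y)\in I^1\times I^m\mid bx\equiv c\cdot y\}.$$
*We call $b$ the degree of the projection.* □

The group $H$ is an $m$-dimensional torus that contains $r$. After identifying $H$ with $I^m$, Theorem 2 shows that $\pi$ is a piecewise linear minimal function for an $m$-dimensional group problem. For $m=1$ and $(c,b)=(n_1,n_2)$, we recover $\pi(\tau)=g\Diamond h(n_1\tau,n_2\tau)$.

We denote by $\langle u,y\rangle$ the point $(x,y)$ with $u\equiv x+[h](y)$. This change of coordinates is piecewise linear and bi-Lipschitz. In the new coordinates, the support is given by $u\equiv0$, and
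$$(s+t)\,g\Diamond h\langle u,y\rangle=th(y)+sg(u),\tag{1}$$
$$\langle u_1,y_1\rangle+\langle u_2,y_2\rangle=\langle u_1+u_2+\delta,\;y_1+y_2\rangle,\quad\text{where }\delta=t\,\Delta h(y_1,y_2)\ge0.\tag{2}$$
In particular, $r=\langle s,\rho\rangle$ and $r-\langle u,y\rangle=\langle s-u,\rho-y\rangle$. Finally,
$$\langle u,y\rangle\in H\iff bu\equiv w(y),\quad\text{where }w(y)=c\cdot y+b[h](y).\tag{3}$$
Thus the values of $u$ that occur in $H$ over a given $y$ form a coset of $\frac1b\mathbb Z$.

Whenever we consider two points $p_i=\langle u_i,y_i\rangle$, $i=1,2$, we denote their sum by $p_3=\langle u_3,y_3\rangle$ and define $\delta$ as in (2).

**Proposition 9** *The pair $(p_1,p_2)$ is an equality of $g\Diamond h$ iff $(u_1,u_2)\in E(g)$ and $[g]$ is constant on $[u_1+u_2,\,u_1+u_2+\delta]$. In particular:*

1. *It is an equality if $(u_1,u_2)\in E(g)$ and $(y_1,y_2)\in E(h)$. In this case $p_3=\langle u_1+u_2,y_1+y_2\rangle$.*
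2. *It is an equality if $u_1,u_2\ge0$ and $u_1+u_2+\delta\le s$.*
3. *If it is an equality and $\delta>0$, then $[g]$ is constant on $[u_1,u_1+\delta]$, on $[u_2,u_2+\delta]$ and on $[u_3-\delta,u_3]$.*

**Proof:** From (1) and (2),
$$(s+t)\,\Delta(g\Diamond h)(p_1,p_2)=s\,\Delta g(u_1,u_2)+\big([g](u_1+u_2+\delta)-[g](u_1+u_2)\big).$$
Both terms are nonnegative. This gives the characterization, parts 1 and 2, and the claim on $u_3$. For the claim on $u_1$, superadditivity yields
$$[g](u_1+\delta)+[g](u_2)\le[g](u_1+u_2+\delta)=[g](u_1)+[g](u_2).$$
The claim on $u_2$ is symmetric. □

The next proposition shows that a projection of large degree is rigid on the band
$$F=\{\langle u,y\rangle\in H\mid 0\le u\le s\}.$$
We denote by $L_0$ the space of functions in $L(\pi)$ that vanish on $F$.

**Proposition 10** *If $bs>2$, then $L(\pi)=\mathbb R\pi\oplus L_0$. In particular, $\pi$ is a facet iff $L_0=\{0\}$.*

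**Proof:** Let $\psi\in L(\pi)$ and let $e=\langle1/b,0\rangle\in F$. Since $\pi(e)>0$, we may subtract a multiple of $\pi$ and assume that $\psi(e)=0$. We show that $\psi$ vanishes on $F$.

By Proposition 9(2), $\psi\langle u+1/b,y\rangle=\psi\langle u,y\rangle$ whenever $\langle u,y\rangle\in H$ and $0\le u\le s-1/b$. Therefore $\psi\langle u,y\rangle=d(y)$ on $F$, for some bounded function $d$ on $I^m$.

Subadditivity gives $\Delta h(y_1,y_2)\le h(y_2)+h(-y_2)$. Hence, if $y_2$ is close enough to $0$, then $\delta\le s-2/b$ for every $y_1$. Choose $u_1,u_2\in[0,1/b)$ with $p_1,p_2\in H$. Then $p_3\in F$, and Proposition 9(2) gives
$$d(y_1+y_2)=d(y_1)+d(y_2).$$
It follows that $d(jy_2)=jd(y_2)$ for all integers $j\ge1$, so $d(y_2)=0$ by boundedness. Thus $d$ is invariant under all small translations, and $d=d(0)=0$. □

## 4 Facet-defining Projections When the Outer Function Is the GMIC

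In this section, $g$ is the GMIC $\xi_s$, which equals $u/s$ on $[0,s]$ and $-u/(1-s)$ on $[s-1,0]$. Its lifting-space representation is $0$ on the first interval and strictly increasing on the second. A pair belongs to $E(\xi_s)$ iff it has real representatives for which $u_1$, $u_2$ and $u_1+u_2$ all lie in $[0,s]$ or all lie in $[s-1,0]$.

**Proposition 11** *If $g=\xi_s$, every equality $(p_1,p_2)$ of $\pi$ is of one of two kinds:*

1. *$p_1,p_2,p_3\in F$, or*
2. *$(y_1,y_2)\in E(h)$, and $u_1$, $u_2$, $u_3=u_1+u_2$ lie in $[s-1,0]$.*

**Proof:** If $\delta>0$, the equality is of the first kind by Proposition 9(3). If $\delta=0$, the result follows from the description of $E(\xi_s)$. □

We now show that the perturbations of $\pi$ are determined by the places where $H$ meets the support. These are recorded by the set
$$Z=\{y\in I^m\mid \langle0,y\rangle\in H\}=\{y\in I^m\mid c\cdot y+b[h](y)\in\mathbb Z\}.$$

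**Theorem 12 (Support Theorem)** *Assume that $g=\xi_s$, $bs>2$ and $b(1-s)\ge2$. For $k\in L(h)$ vanishing on $Z$, define on $H$*
$$\psi_k\langle u,y\rangle=\begin{cases}0&\text{if }0\le u\le s,\\[2pt] k(y)+\dfrac{k(\rho)}{1-s}\,u&\text{if }s-1\le u\le0.\end{cases}$$
*Then $k\mapsto\psi_k$ is an isomorphism from $\{k\in L(h)\mid k=0\text{ on }Z\}$ onto the space of perturbations of $\pi$. In particular, $\pi$ is a facet iff no nonzero function of $L(h)$ vanishes on $Z$.*

**Proof:** Since $r\in F$ and $\pi(r)=1$, Propositions 6 and 10 show that the space of perturbations of $\pi$ is $L_0$. Let $D=\{\langle u,y\rangle\in H\mid s-1\le u\le0\}$.

First we verify that $\psi_k\in L_0$. If $\langle0,y\rangle\in H$, then $k(y)=0$. If $\langle s-1,y\rangle\in H$, then $r-\langle s-1,y\rangle=\langle0,\rho-y\rangle\in H$, so $k(y)=k(\rho)-k(\rho-y)=k(\rho)$. Thus the two formulas agree on $F\cap D$, and $\psi_k$ is Lipschitz. It satisfies both kinds of equalities in Proposition 11.

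Next, the map is injective. If $\psi_k=0$, evaluating at $e'=\langle-1/b,0\rangle$ gives $k(\rho)=0$. Since $D$ has a point over every $y$, we obtain $k=0$.

Finally, let $\psi\in L_0$ and set $\mu=-b\psi(e')$. If $\langle u,y\rangle\in H$ and both $u$ and $u-1/b$ lie in $[s-1,0]$, then Proposition 9(1) gives $\psi\langle u-1/b,y\rangle=\psi\langle u,y\rangle-\mu/b$. Hence there is a function $k$ on $I^m$ such that
$$\psi\langle u,y\rangle=k(y)+\mu u\quad\text{on }D.$$
Over any $y_0$, the group $H$ has a point with $s-1<u_0<0$. For $y$ near $y_0$, the point over $y$ with $u=u_0+(w(y)-w(y_0))/b$ lies in $D$. Therefore $k$ is Lipschitz.

Let $(y_1,y_2)\in E(h)$, and choose $u_1,u_2\in(-1/b,0]$ with $p_1,p_2\in H$. Then $u_1+u_2>-2/b\ge s-1$. By Proposition 9(1), $(p_1,p_2)$ is an equality of $\pi$, and so $\Delta k(y_1,y_2)=0$. Thus $k\in L(h)$.

For $y\in Z$ we have $k(y)=\psi\langle0,y\rangle=0$. Evaluating at $r=\langle s-1,\rho\rangle$ gives $\mu=k(\rho)/(1-s)$. We conclude that $\psi=\psi_k$. □

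**Corollary 13** *Let $g=\xi_s$ and let $h$ be a facet. If $bs>2$, $b(1-s)\ge2$ and $bt>1$, then $\pi$ is a facet. If in addition $c+b\theta\ne0$ for every gradient $\theta$ of $[h]$, then $\pi$ has exactly one more gradient than $h$.*

**Proof:** Since $L(h)=\mathbb Rh$, it suffices to find a point of $Z$ at which $h>0$. Choose a rational vector $y^*$ with $bt\,h(y^*)>1$. On the line $\mathbb Ry^*$, the function $h$ is periodic and vanishes at $0$. Hence $y^*$ lies in a segment of this line on which $h$ vanishes at the two endpoints and nowhere else.

Write $w=\ell-bt\,h$, where $\ell$ is linear. Assume that $w$ takes no integer value inside the segment. Then $w$ maps the segment into an interval $[j,j+1]$. So does $\ell$, because it agrees with $w$ at the endpoints. This gives $bt\,h(y^*)=\ell(y^*)-w(y^*)\le1$, a contradiction.

For the second claim, use $y$ as a local coordinate on $H$, and let $\mathbf 1$ be the vector of ones. The gradient of $(s+t)\pi$ is
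$$\frac cb+\mathbf 1\quad\text{inside }F,\qquad\qquad \frac cb+\mathbf 1-\frac{c+b\theta}{b(1-s)}\quad\text{inside }D.$$
These vectors are distinct. They all occur, because both bands have interior points over every $y$. □

The corollary applies to every piecewise linear facet $h$. Take $b\ge6$ with $bt>1$, take $c$ with $\gcd(c_1,\dots,c_m,b)=1$ that avoids the finitely many vectors $-b\theta$, and let $s$ be a solution of $bs\equiv c\cdot\rho$ nearest to $1/2$.

**Example 14** Let $\xi=\xi_{1/2}$ and $(n_1,n_2)=(1,5)$. Starting from $\pi_2=\xi$, define
$$\pi_{j+1}(\tau)=\xi\Diamond\pi_j(\tau,5\tau)=\tfrac12\pi_j(5\tau)+\tfrac12\,\xi\big(6\tau-\tfrac12\pi_j(5\tau)\big).$$
By Corollary 13, every $\pi_j$ is a facet of $PI(1/2,1)$. The slopes of $\pi_{j+1}$ are $6$ and the numbers $5\sigma-6$, where $\sigma$ is a slope of $\pi_j$. All slopes are integers, so these numbers are distinct and $\pi_j$ has exactly $j$ slopes.

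Facets with any number of slopes were first constructed, by a different method, by Basu et al. [2018] in answer to a question of Dey and Richard. The example shows that the projection scheme already produces such facets. □

Next we explain the failure that Dey and Richard observed for two GMICs. Perturbations that are odd about the midpoint of an interval, as in the proof below, are a standard tool; see Basu et al. [2015].

**Proposition 15** *Let $m=1$, $g=\xi_s$, $h=\xi_\rho$ and $n_1\ge1$. If $n_1\rho+n_2(1-s)=2$, then $\pi$ is not a facet.*

**Proof:** On the rectangle $B=\{\langle u,y\rangle\mid s-1\le u\le0,\ 0\le y\le\rho\}$ we have $[h](y)=0$. By (3), a point of $B$ lies in $H$ iff its level $n_1y-n_2u$ is an integer. Level 0 contains only the origin, and level 2 contains only $r$. Level 1 is a segment $J$ through the center of $B$, and the map $p\mapsto r-p$ reverses it.

Let $k\ne0$ be a Lipschitz function on $H$ that vanishes outside the relative interior of $J$ and satisfies $k(r-p)=-k(p)$. Consider an equality of $\pi$. By Proposition 11 and the description of $E(\xi_\rho)$, either $k$ vanishes at all three points, or the three points lie in $B$ and the levels of $p_1$ and $p_2$ add up to that of $p_3$. In the second case, one of $p_1,p_2$ is the origin or $p_3=r$. In all cases $\Delta k(p_1,p_2)=0$, so $k$ is a nonzero perturbation. □

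The example of Dey and Richard is the case $(n_1,n_2)=(1,2)$, $\rho=2s$. Taking $n_1=1$, $\rho$ small and $n_2$ large shows that the constant in the condition $b(1-s)\ge2$ of Corollary 13 cannot be lowered.

The constant in $bt>1$ cannot be lowered either. Let $h=\xi_\rho$, $b\ge6$, $c=-b-1$ and $(b+1)\rho<1$, and choose $s$ as after Corollary 13. Then $w$ decreases strictly from $0$ to $-1$ on $[0,1]$. Hence $Z=\{0\}$, and $\pi$ is not a facet by Theorem 12.

## 5 Facet-defining Projections for General Outer Functions

In this section, $g$ is no longer required to be the GMIC. For $a\in I^1$, we let
$$Z_a=\{y\in I^m\mid\langle a,y\rangle\in H\}=\{y\mid w(y)\equiv ba\}.$$
We begin with two obstructions.

**Proposition 16** *The projection $\pi$ is not a facet in either of the following cases.*

1. *$b\ge2$ and $g$ is not a facet.*
2. *$m=1$, $\dim L(h)=\infty$, $c+b\theta\ne0$ for every slope $\theta$ of $[h]$, and $[g]$ is affine with positive slope on an interval of length greater than $1/b$.*

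**Proof:**

1. Let $\beta$ be a nonzero perturbation of $g$. By Lemma 4, $\beta$ is linear on $[0,s]$, so it vanishes there. If $[g]$ is constant on $[u,u+\epsilon]$ with $0\le\epsilon\le s$, then $(u,\epsilon)\in E(g)$ and $\beta(u+\epsilon)=\beta(u)$. Thus $\beta$ is constant on every interval on which $[g]$ is constant. By Proposition 9, the function $\psi\langle u,y\rangle=\beta(u)$ belongs to $L(\pi)$, and $\psi(r)=0$.

   Since $b\ge2$ and $(c,b)$ is admissible, some $c_i+b$ is nonzero. Increasing $y_i$ by 1 changes $w$ by $c_i+b$, so the continuous function $w$ takes every real value. Hence every $Z_a$ is nonempty and $\psi\ne0$.

2. Let $A$ be the set of breakpoints of $g$; it contains $0$ and $s$. Let $O$ be the set of $u\notin A$ at which $[g]$ has positive slope. Since $w$ has no zero slope, the set $\bigcup_{a\in A}Z_a$ is finite. Therefore some nonzero $k\in L(h)$ vanishes on it. Define on $H$
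$$\psi\langle u,y\rangle=k(y)\ \text{ if }u\in O,\qquad \psi\langle u,y\rangle=0\ \text{ otherwise.}$$
   This function is Lipschitz and vanishes at $r$. It is nonzero, because over every $y$ the group $H$ has a point with $u\in O$.

   Consider an equality of $\pi$. If $\delta>0$, no $u_i$ lies in $O$ by Proposition 9(3), and $\psi$ vanishes at all three points. If $\delta=0$, then $(y_1,y_2)\in E(h)$ and $(u_1,u_2)\in E(g)$. For each $i$ with $u_i\in A$, we have $\psi(p_i)=k(y_i)=0$. At the remaining $u_i$, the function $g$ has a common slope: $\Delta g$ attains its minimum at $(u_1,u_2)$, and any two of $u_1,u_2,u_3$ can be varied with the third fixed. Hence either $\psi(p_i)=k(y_i)$ for all $i$, or $\psi(p_i)=0$ for all $i$. In both cases $\Delta\psi(p_1,p_2)=0$. □

We will show that, for $m=1$ and most multipliers, there is no other obstruction when one of the two functions can be covered by applications of the Interval Lemma.

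**Definition 17** *A piecewise linear minimal function $f$ for $PI(r_f,1)$ is thick if $I^1$ is a finite union of nondegenerate closed intervals $U$, for each of which there is a nondegenerate closed interval $V$ with $U\times V\subseteq E(f)$ or $(r_f-U)\times V\subseteq E(f)$.* □

Consider a piece $P$ of $f$ whose slope is the right-hand slope at the origin. Its left half can be paired with $V=[0,\epsilon]$. Its right half is the reflection of the left half of $r_f-P$, which has the same slope. Pieces with the left-hand slope at the origin are treated similarly. It follows that every two-slope minimal function is thick.

The three-slope facets of Gomory and Johnson [2003] have one further piece $[a,r_f-a]$, on which $f(u)=u/r_f$. They are thick when $a<r_f/4$, as we see by taking $U=[a,r_f/2]$ and $V=[a,r_f/2-a]$. Thickness is preserved by $u\mapsto-u$.

The Interval Lemma cannot be applied to one coordinate of $H$ at a time, since $H$ meets each coordinate circle in a discrete set. The next proposition is a substitute. To treat both coordinates at once, let $f$ be one of $g,h$, where $f=h$ is allowed only if $m=1$, and let $f'$ be the other. We write a point as $[v,\omega]$, where $v$ is the argument of $f$ in (1) and $\omega$ is the argument of $f'$.

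**Proposition 18** *Let $U\times V\subseteq E(f)$, where $U$ and $V$ are nondegenerate closed intervals. Set $\eta=1/b$ if $f=g$. Set $\eta=1/|c+b\theta|$ if $f=h$, where $\theta$ is the slope of $[h]$ on $U$ and $c+b\theta\ne0$. Assume that $U$ and $V$ have length at least $2\eta$. Then every $\psi\in L(\pi)$ has the form*
$$\psi[v,\omega]=\alpha(v)+k(\omega),\qquad\alpha\text{ affine},\quad k\in L(f'),$$
*on the points of $H$ with $v\in U$. It also has this form on the points of $H$ with $v\in r_f-U$.*

**Proof:** Fix $\omega$. By (3), and by Lemma 4 when $f=h$, the values $v\in U$ with $[v,\omega]\in H$ are the points of $U$ in a coset of $\eta\mathbb Z$. The same holds for $V$. In particular, there are $v_0,v_0+\eta\in V$ with $[v_0,0],[v_0+\eta,0]\in H$. Let
$$\gamma=\big(\psi[v_0+\eta,0]-\psi[v_0,0]\big)/\eta.$$
Suppose that $v,v+\eta\in U$ and $[v,\omega]\in H$. By Proposition 9(1), the pairs $([v+\eta,\omega],[v_0,0])$ and $([v,\omega],[v_0+\eta,0])$ are equalities of $\pi$ with the same sum. Hence $\psi[v+\eta,\omega]-\psi[v,\omega]=\gamma\eta$. Therefore
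$$\psi[v,\omega]=\gamma v+\kappa(\omega)\quad\text{for }v\in U,$$
for some function $\kappa$. Locally, $v$ can be chosen in the interior of $U$ as a Lipschitz function of $\omega$, so $\kappa$ is Lipschitz.

Now let $(\omega_1,\omega_2)\in E(f')$. Choose $v_1\in[\min U,\min U+\eta)$ and $v_2\in[v_0,v_0+\eta)$ with $[v_i,\omega_i]\in H$. Then $v_1+v_2-v_0\in U$. By Proposition 9(1),
$$[v_1,\omega_1]+[v_2,\omega_2]=[v_1+v_2-v_0,\,\omega_1+\omega_2]+[v_0,0],$$
and both pairs are equalities of $g\Diamond h$. All four points lie in $H$, because $H$ is a group. We obtain
$$\kappa(\omega_1+\omega_2)-\kappa(\omega_1)=\psi[v_2,\omega_2]-\psi[v_0,0]-\gamma(v_2-v_0).$$
The right-hand side does not depend on $\omega_1$. Since $(0,\omega_2)\in E(f')$, it equals $\kappa(\omega_2)-\kappa(0)$. Thus $k=\kappa-\kappa(0)$ belongs to $L(f')$.

The claim for $r_f-U$ follows from $\psi(p)=\psi(r)-\psi(r-p)$ and $k(r_{f'}-\omega)=k(r_{f'})-k(\omega)$. □

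**Theorem 19** *Let $m\ge1$, let $g$ be a thick facet, and assume that $\dim L(h)<\infty$. There exists $N$ such that $\pi$ is a facet for every admissible $(c,b)$ with $b\ge N$ and $\|c+b\theta\|\ge N$ for all gradients $\theta$ of $[h]$. If $h$ is a facet, the condition $b\ge N$ alone suffices.*

**Proof:** The proof has three steps, and each imposes a lower bound on $N$ that depends only on $g$ and $h$.

First we find a segment $\Sigma$ such that $h$ is injective on $\Sigma$, $\Sigma\times\Sigma\subseteq E(h)$, and every $Z_a$ meets $\Sigma$ in at least two points. By subadditivity, $h$ is not identically zero on some coordinate axis $\mathbb Re_i$. The derivatives $\sigma^+$ and $\sigma^-$ of $h$ at the origin in the directions $e_i$ and $-e_i$ are both positive. Otherwise, subadditivity and periodicity would force $h$ to vanish on the axis.

Choose $\epsilon>0$ such that $h$ is linear on the two segments $\pm[0,2\epsilon]e_i$. The slopes of $w$ along them are $\pm(c_i+b)-bt\sigma^\pm$, and one of these is at most $-bt\min\{\sigma^+,\sigma^-\}$. Let $\Sigma$ be the corresponding segment $\pm[0,\epsilon]e_i$. For large $b$, the set $w(\Sigma)$ is an interval of length at least 2, and $\Sigma$ has the required properties.

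Second we show that
$$\text{a function }k\in L(h)\text{ that is constant on some }Z_a\text{ is zero.}\tag{4}$$
If $h$ is a facet, then $k$ is a multiple of $h$, and (4) follows from the first step.

In general, there is $\epsilon'>0$ such that no nonzero function of $L(h)$ is constant on an $\epsilon'$-dense set. Otherwise, compactness of the unit sphere of $L(h)$ would give a nonzero constant function in $L(h)$, which is impossible as $k(0)=0$. Cover $I^m$ by finitely many open balls of diameter less than $\epsilon'$, and choose in each a smaller ball on which $h$ is affine. On each smaller ball, $w$ has a gradient $c+b\theta$ of norm at least $N$. For large $N$, it therefore takes every value modulo 1 on that ball. Thus every $Z_a$ is $\epsilon'$-dense, which proves (4).

Third we show that $L_0=\{0\}$. Let $\psi\in L_0$, and let $U_1,\dots,U_q$ be the cover of Definition 17. For large $b$, Proposition 18 gives
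$$\psi\langle u,y\rangle=\beta_j(u)+k_j(y)\quad\text{for }u\in U_j,$$
with $\beta_j$ affine and $k_j\in L(h)$. If $a\in U_j\cap U_l$, then $k_j-k_l$ is constant on $Z_a$, so $k_j=k_l$ by (4). Since $I^1$ is connected, all the $k_j$ equal one function $k$. Since $\psi$ vanishes on $F$, the function $k$ is constant on $Z_0$, and so $k=0$.

Every $Z_a$ is nonempty, so the $\beta_j$ agree where their intervals overlap. Hence $\psi\langle u,y\rangle=\beta(u)$ for a piecewise linear function $\beta$ on $I^1$. Given $(u_1,u_2)\in E(g)$, choose $y_1\in Z_{u_1}\cap\Sigma$ and $y_2\in Z_{u_2}\cap\Sigma$. Proposition 9(1) gives $\Delta\beta(u_1,u_2)=0$. Thus $\beta\in L(g)=\mathbb Rg$. As $\beta(s)=\psi(r)=0$, we obtain $\psi=0$. The result follows from Proposition 10. □

We can now present the main result of this section. It concerns the scheme of Dey and Richard for $m=1$.

**Theorem 20 (Zero-One Law)** *Let $g$ and $h$ be one-dimensional piecewise linear minimal functions, with $[g]$ nondecreasing. Assume that at least one of them is thick. There exists $N$ such that, for every admissible $(n_1,n_2)$ with*
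$$n_2\ge N\quad\text{and}\quad|n_1+n_2\theta|\ge N\ \text{ for all slopes }\theta\text{ of }[h],\tag{5}$$
*the function $g\Diamond h(n_1\tau,n_2\tau)$ is a facet if and only if $g$ is a facet and $\dim L(h)<\infty$.*

**Proof:** The function $[g]$ has a piece of positive slope, since $[g](1)-[g](0)=1$. For large $N$, necessity therefore follows from Proposition 16. If $g$ is thick, sufficiency follows from Theorem 19.

Assume then that $h$ is thick and $g$ is a facet. Take $N$ so large that $n_2s>2$ and Proposition 18 applies to every interval $U$ of the cover of $h$. Let $\psi\in L_0$. Since $L(g)=\mathbb Rg$, we have
$$\psi\langle u,y\rangle=\alpha(y)+\lambda g(u)\quad\text{for }y\in U.$$
Over each $y\in U$, the band $F$ contains two points. At these points $g$ takes different values and $\psi$ vanishes. Hence $\lambda=0$ and $\alpha=0$. Thus $\psi=0$, and $\pi$ is a facet by Proposition 10. □

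When $r$ is rational, the admissible pairs are the primitive vectors with $n_2\ge1$ of a sublattice of $\mathbb Z^2$ of finite index. The number of those of norm at most $M$ has order $M^2$, and only $O(M)$ of them violate (5). Under the hypotheses of Theorem 20, the proportion of projections that are facets therefore tends to 0 or to 1. When $r$ is irrational, there is at most one admissible pair, and it is the explicit bounds of Section 4 that are informative.

Both outcomes occur with $g$ a GMIC. The proof of Proposition 15 gives functions whose space of perturbations is infinite-dimensional. The next example shows that the inner function of a facet-defining projection need not be a facet.

**Example 21** Let $\xi=\xi_{1/2}$ and $h(y)=\frac12\big(\xi(y)+\xi(5y)\big)$, which is minimal but not extreme. Let $k\in L(h)$. The function $h$ has ten pieces. Six have slope $6$ or $-6$, the slopes at the origin, and $k$ is affine on them by Lemma 4.

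We have $h(y)=1-4y$ on $[\frac1{10},\frac2{10}]$ and $h(y)=2-4y$ on $[\frac3{10},\frac4{10}]$. Hence $E(h)$ contains the triangle $y_1,y_2\le\frac2{10}$, $y_1+y_2\ge\frac3{10}$. Applying Lemma 4 to small rectangles in this triangle shows that $k$ is affine on both pieces. The last two pieces are their negatives and are treated in the same way. Thus $\dim L(h)\le10$, and almost all projections of $\xi\Diamond h$ are facets. □

Finally, we show that Theorem 20 is false without thickness, even when $g$ and $h$ are both facets. Let $f$ be linear between consecutive multiples of $1/16$, with the values below. The last row is used in the proof.

| $j$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 | 14 | 15 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $8f(j/16)$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 5 | 6 | 5 | 4 | 3 | 2 | 3 |
| $8\Delta f(3/4,j/16)$ | 0 | 2 | 4 | 4 | 8 | 8 | 8 | 8 | 8 | 4 | 4 | 2 | 0 | 2 | 0 | 2 |

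The function $f(-u)$ is a three-slope facet of Gomory and Johnson for $PI(1/2,1)$, in the boundary case $a=r_f/4$. It is the function $\pi_3$ of Basu et al. [2018, Proposition 4.1]. Hence $f$ is a facet. The slopes of $[f]$ are $0$, $2$ and $4$, so $[f]$ is nondecreasing.

**Proposition 22** *Let $g=h=f$. If $(n_1,n_2)$ is admissible and $n_1+n_2\equiv4\pmod 8$, then $\pi$ is not a facet.*

**Proof:** Both multipliers are odd. By the table, $(-\frac14,v)\in E(f)$ iff $v\equiv-j/8$ with $j\in\{0,1,2\}$. For these values, $[f](-j/8)=-j/4$. By (3), for $i,j\in\{0,1,2\}$,
$$\langle-\tfrac i8,-\tfrac j8\rangle\in H\iff n_2i\equiv j(n_1+2n_2)\pmod 8\iff n_2(i-j)\equiv4j\pmod 8.$$
This holds only for $i=j=0$ and $i=j=2$. In particular, $p^*=\langle-\frac14,-\frac14\rangle$ lies in $H$, and $2p^*=r$.

Near $-\frac14$, the function $[f]$ is strictly increasing. By Proposition 9(3), every equality $(p_1,p_2)$ with $p_1$ near $p^*$ has $\delta=0$, and hence $(u_1,u_2),(y_1,y_2)\in E(f)$. It follows that $(p^*,p)\in E(\pi)$ only for $p=0$ and $p=p^*$.

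Call a triple of points of $H$ *tight* if the points add up to $r$ and their $\pi$-values add up to 1. A pair $(p_1,p_2)$ is an equality of $\pi$ iff $(p_1,p_2,r-p_1-p_2)$ is tight. The tight triples form a compact set, and those that contain $p^*$ are the permutations of $(p^*,0,p^*)$. Hence, if a tight triple has a point $p_1$ close enough to $p^*$, it has another point $p_2$ close to $0$.

Since $f$ has slope $-2$ near $-\frac14$, we then obtain $f(u_2)=-2u_2$ and $f(y_2)=-2y_2$. The slopes of $f$ at the origin are $2$ and $-6$, so $p_2=0$. Thus every tight triple with a point near $p^*$ is a permutation of some $(p,0,r-p)$.

Let $k\ne0$ be a Lipschitz function on $H$ that vanishes outside a sufficiently small neighborhood of $p^*$ and satisfies $k(r-p)=-k(p)$. Its values add up to zero on every tight triple. Therefore $k$ is a nonzero perturbation of $\pi$. □

The pairs $(8j+1,8j+3)$ are admissible, satisfy the congruence, and satisfy (5) for large $j$.

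## 6 Conclusion

In this paper we studied which projections of piecewise linear sequential-merge inequalities are facets. For the GMIC as outer function and sufficiently large degree, we identified the perturbations of a projection with the Lipschitz solutions of the inner function's equalities that vanish where the subtorus meets the support. For one-dimensional projections in which one function is thick, we showed that, outside finitely many strips of multipliers, either all projections are facets or none is.

Several cases remain open. Our results do not classify projections of small degree, and so they complement rather than contain the family with $n_2=1$ of Dey and Richard. When neither function is thick, Proposition 22 shows that congruence conditions on the multipliers can cause failure, and we do not have a general criterion. Finally, we considered only subtori of codimension one that involve the row of the outer function. It would be interesting to know whether almost all one-dimensional projections of a sequential-merge of many GMICs are facets.

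## References

A. Basu, M. Conforti, M. Di Summa, and J. Paat. Extreme functions with an arbitrary number of slopes. *Math. Programming*, 172:303–327, 2018. Statement numbers refer to arXiv:1701.06700.

A. Basu, R. Hildebrand, and M. Köppe. Equivariant perturbation in Gomory and Johnson's infinite group problem. I. The one-dimensional case. *Math. Oper. Res.*, 40:105–129, 2015.

A. Basu, R. Hildebrand, and M. Köppe. Light on the infinite group relaxation, parts I and II. *4OR*, 14:1–40 and 107–131, 2016. arXiv:1410.8584.

A. Basu, R. Hildebrand, M. Köppe, and M. Molinaro. A $(k+1)$-slope theorem for the $k$-dimensional infinite group relaxation. *SIAM J. Optim.*, 23:1021–1040, 2013.

S. S. Dey and J.-P. P. Richard. Relations between facets of low- and high-dimensional group problems. *Math. Programming*, 123:285–313, 2010. Preprint dated May 2007.

S. S. Dey, J.-P. P. Richard, Y. Li, and L. A. Miller. On the extreme inequalities of infinite group problems. *Math. Programming*, 121:145–170, 2010.

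R. E. Gomory and E. L. Johnson. Some continuous functions related to corner polyhedra, parts I and II. *Math. Programming*, 3:23–85 and 359–389, 1972.

R. E. Gomory and E. L. Johnson. T-space and cutting planes. *Math. Programming*, 96:341–375, 2003.

M. Köppe and Y. Zhou. All cyclic group facets inject. arXiv:1807.09758, 2018.

M. Köppe and Y. Zhou. Facets, weak facets, and extreme functions of the Gomory–Johnson infinite group problem. arXiv:1911.06199, 2019.
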